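# Depth Does Not Sparsify Exact Fine-Tuning of Generic Selective State Space Models, but Spare Width Does

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Dimension Tuning (SDT) adapts a state space model by training a few channels per layer. Its expressivity guarantee (Galim et al., 2025) concerns linear activations and targets without residual connections. It states that an $L$-layer model of width $D$ can reproduce an $L^\star$-layer target by tuning $\lceil DL^\star/L\rceil$ channels per layer. We show that, in this setting, depth gives no such saving for the selective (S6) layers used in Mamba.

Consider targets with $H^\star\ge3$ states per channel, step-size rank $R\ge1$ and width $D\ge 2H^\star+R$. For every frozen model of width $D$ and almost every such target, exact agreement on an open set of two-token inputs forces a single layer to retune $DH^\star$ state-matrix entries. This holds at every depth, even if all other parameters are trained freely, and it is tight.

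We then show that spare width restores the saving. If zero decay factors are allowed, $R+2H^\star+1$ spare channels let a sufficiently deep model reproduce every target with one unpruned channel per layer. When $1\ll H^\star\ll R\ll D$, this amount is asymptotically optimal: with $(1-\epsilon)R$ spare channels, some layer must still retune $(\epsilon-o(1))DH^\star$ entries.

## 1 Introduction

State space models (SSMs) such as Mamba (Gu & Dao, 2024) are now pretrained at a scale that makes parameter-efficient fine-tuning (PEFT) attractive. Theory often explains the success of PEFT through depth. A deep frozen model can divide the work of one target layer among many of its own layers, so each needs only a small update (Giannou et al., 2023; Zeng & Lee, 2024).

Galim et al. (2025) bring this explanation to SSMs. They introduce SDT and a variant with pruning, SDT-P. Their Theorem 1 asserts that $\lceil DL^\star/L\rceil$ tuned channels per layer, with $H^\star$ tuned states each, suffice for both time-invariant (S4) and selective (S6) models. The argument processes the target's channels one batch at a time. In an S6 layer, however, every channel uses selection signals computed from all the channels. This raises three questions.

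1. *How far can depth reduce the per-layer budget of an S6 model?*
2. *Can the frozen channels, or a larger LoRA rank, make up for a small budget?*
3. *If not, which resource can?*

Our answers concern exact matching in the simplified architecture of Galim et al. (2025). The lower bounds hold for almost every target with $H^\star\ge3$, $R\ge1$ and $D\ge2H^\star+R$.

- **A Tight Lower Bound at Every Depth.** At equal width, one layer must retune $DH^\star$ state entries, as many as a whole target layer contains (Theorem 1). Frozen channels and fully trained projections do not help. The S6 case of the published guarantee is therefore false, and the correct budget is $D$ channels.
- **Robustness to Small Amounts of Spare Width.** With $k<R$ spare channels, one layer must still retune about $(1-k/R)DH^\star$ entries, up to explicit error terms (Theorem 2).
- **A Construction with Spare Channels.** With $R+2H^\star+1$ spare channels, zero decay factors and $L>4L^\star$, a budget of $O(\lceil DL^\star/L\rceil)$ unpruned channels suffices (Theorem 3). For $1\ll H^\star\ll R\ll D$, the threshold on spare width is thus asymptotically the step-size rank.

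## 2 Related Works

**Expressive Power of PEFT.** The closest work is Galim et al. (2025), whose frozen-versus-target formulation follows Zeng & Lee (2024). Giannou et al. (2023) obtain related results for normalization layers. Chen et al. (2026) determine how many scalar-plus-low-rank factors a given matrix needs. In these works, added depth reduces what each layer must do. We know of no published lower bound on the per-layer budget of SDT for S6.

**Depth in SSMs.** Bao et al. (2025) show that depth and width are essentially interchangeable in linear SSMs without norm constraints. Yu & Erichson (2025) prove a limitation of single-layer S6 models. Zubić et al. (2026) prove finite-precision lower bounds for multi-layer SSMs, which weaken as depth grows. Our bounds allow real parameters and do not depend on depth.

**Identifiability and Differential Algebra.** Identifiability theorems recover a network's parameters from its function (Fefferman, 1994; Dahlgren et al., 2026). Here the competing network may be much deeper and arbitrarily degenerate, and we locate a target layer's exponentials within one of its layers. Our main tool is a lemma from the proof of Ax's theorem (Ax, 1971; see also Rosenlicht, 1976).

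**In-Place Computation.** Over a finite alphabet, every map can be computed by overwriting one coordinate at a time, without extra memory (Burckel et al., 2014; Gadouleau & Riis, 2015). Theorem 1 shows that S6 layers behave differently. Our construction uses an in-place matrix factorization from that literature, and it stores values in spare coordinates as in Kidger & Lyons (2020).

## 3 Preliminaries

### 3.1 Selective State Space Models

We use the deep S6 layer of Galim et al. (2025) with linear activation. Let $a_{d,i}$ be the $i$-th diagonal entry of the state matrix of channel $d$, and put $a_i=(a_{d,i})_d$. Starting from $h_{0,i}=0$, the layer computes

$$
\begin{aligned}
\Delta_t&=\operatorname{softplus}(W_\downarrow W_\uparrow x_t+\beta_\Delta),\\
h_{t,i}&=\exp(a_i\odot\Delta_t)\odot h_{t-1,i}+(W_Bx_t)_i\,\Delta_t\odot x_t,\\
y_t&=W\sum_i(W_Cx_t)_i\,m_i\odot h_{t,i}+\beta+u\odot x_t .
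\end{aligned}\tag{1}
$$

The *step-size rank* is the number of rows of $W_\uparrow$. The masks $m_{d,i}\in\{0,1\}$ express pruning. We allow $a_{d,i}=-\infty$, meaning that the discretized decay factor is zero.

A *target* $f^\star$ has $L^\star$ layers of width $D$, each with $H^\star$ states per channel and step-size rank $R$. Its state entries are finite, nothing is pruned, and $u=0$. "Almost every target" refers to Lebesgue measure on its parameters.

### 3.2 Sparse Dimension Tuning

A *frozen model* $f_0$ has $L$ layers of width $D+k$, with any state size and any step-size rank. The input is padded with $k$ zeros, and the output is read from the first $D$ coordinates. We call the other $k$ coordinates *spare channels*. Galim et al. (2025) consider $k=0$.

An *updated model* $f$ is any model with the architecture of $f_0$. A state entry of $f$ is *retuned* if it is finite, nonzero and different from its frozen value. Tuning $c$ channels with $H^\star$ states each retunes at most $cH^\star$ entries in a layer.

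Our lower bounds count only retuned entries. Pruning is free, as is any change to $W,W_B,W_C,W_\downarrow,W_\uparrow,\beta_\Delta,\beta$ or $u$. The bounds therefore cover SDT and SDT-P combined with LoRA of any rank.

We say that $f$ *matches* $f^\star$ if they agree on all two-token inputs from some set $\mathcal X\subset\mathbb R^D$ with nonempty interior.

## 4 Limits of Sparse Dimension Tuning on S6

### 4.1 Models of Equal Width

**Theorem 1 (Depth Does Not Reduce the Budget).** *Let $H^\star\ge3$, $R\ge1$, $D\ge2H^\star+R$ and $L^\star\ge1$. Fix a frozen model of width $D$ and any depth. For almost every target, every updated model that matches it has a layer with the following properties.*

1. ***(Entries)*** *The layer has at least $DH^\star$ retuned entries.*
2. ***(Channels)*** *If the frozen model has step-size rank at most $R$, each of the layer's $D$ channels has at least $H^\star$ retuned entries.*

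The bound is tight whenever $f_0$ has at least the depth, state size and step-size rank of the target. One can copy the target into the first $L^\star$ layers, prune the extra states, and turn the other layers into identities.

Under these assumptions, the S6 case of Theorem 1 of Galim et al. (2025) fails whenever $\lceil DL^\star/L\rceil<D$. The gap is in their Appendix D.3, which writes the output of an S6 channel as a function of that channel's input alone. Once a batch of channels has been overwritten, the next batch computes its selection signals from the wrong inputs. Theorem 1 shows that no other construction avoids this problem.

> **Finding:** *At equal width, exactly matching a generic S6 target takes a full layer's worth of retuned entries in one place, however deep the frozen model is.*

**Proof Idea.** Fix the first token. The target sends all second tokens in $\ker W_C$ to one point, so some layer of $f$ must complete this collapse. The layers above it see a constant input and contribute only a constant matrix to the Jacobian. The layers below it multiply the Jacobian on the right, so they cannot enlarge its column space.

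That column space is spanned by the target's hidden states. Hence a single layer must account for how these states vary. Using Ax's lemma, we show that it can do so only if its exponents span all those of the target's first layer. The proof is in Secs. A.1–A.4.

### 4.2 Models with Few Spare Channels

**Theorem 2 (Few Spare Channels Do Not Suffice).** *Let $H^\star\ge3$, $R\ge2$, $D\ge2H^\star+R$, $L^\star\ge1$ and $0\le k<R$. Fix a frozen model of width $D+k$ and any depth. For almost every target, every updated model that matches it has a layer with at least*

$$
DH^\star\left(1-\frac{k}{R-1}-\frac{5}{H^\star}-\frac{H^\star+2R}{D}\right)
$$

*retuned entries.*

The proof, in Sec. A.5, examines the first layer that loses information about the target's step sizes on $\ker W_C$.

## 5 Sparse Dimension Tuning with Spare Channels

Enough spare channels can hold the selection signals while the other channels are overwritten.

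**Theorem 3 (Expressive Power of SDT-P with Spare Channels).** *Let $f^\star$ be any target and let $1\le c\le D$. Suppose $f_0$ has at least $H^\star$ states per channel, step-size rank at least $R$, and*

$$
k\ge R+2H^\star+1,\qquad L\ge4L^\star\lceil D/c\rceil+1 .
$$

*Then some updated model equals $f^\star$ on all sequences of all lengths and satisfies the following in every layer.*

1. ***(SDT-P on SSM)*** *At most $c$ channels are unpruned, each with at most $H^\star$ unpruned states. Some of these states may have zero decay factor.*
2. ***(LoRA on Linear Projections)*** *The update to $W$ has rank at most $c$.*
3. ***(Additional Updates)*** *The matrices $W_B,W_C,W_\uparrow$ are tuned on $R+2H^\star+1$ spare columns and set to zero elsewhere. Only the unpruned rows of $W_\downarrow$ and $\beta_\Delta$ change. Biases and residual coefficients are tuned.*

The proof is in Sec. B. If the spare columns in item 3 are also counted as tuned channels, the budget is $c+R+2H^\star+1$.

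Theorems 2 and 3 locate a sharp threshold. Suppose that $H^\star\to\infty$, $H^\star/R\to0$ and $R/D\to0$, and fix $\epsilon\in(0,1)$.

- If $k\le(1-\epsilon)R$, almost every target forces some layer to retune $(\epsilon-o(1))DH^\star$ entries, at any depth.
- If $k\ge(1+\epsilon)R$, Theorem 3 eventually applies with $c=1$. At sufficient depth, $H^\star$ retuned entries per layer then suffice.

> **Finding:** *In this regime, depth can reduce the budget to one unpruned channel once the spare width passes the step-size rank, up to a factor $1+o(1)$.*

The bounds are also informative at practical dimensions. The S6 modules of Mamba-130M have $(D,H^\star,R)=(1536,16,48)$. For layers (1) of this size, $k=0$ forces one layer to retune $DH^\star$ entries, and $k=14$ still forces more than 31% of that number. With $k=81$, one unpruned channel per layer suffices at sufficient depth.

## 6 Discussion

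For generic S6 targets in our range of dimensions, depth alone cannot spread out an exact update. A small amount of spare width makes this possible. When $1\ll H^\star\ll R\ll D$, the amount needed is set by the rank of the step-size projection.

**Limitations & Future Works.** Like the guarantee they correct, our results concern exact equality, simplified layers and targets without residual connections. They give no approximation rates, do not cover finite vocabularies, and do not conflict with the empirical success of SDT. We do not address the S4 case or $H^\star\le2$. Theorem 3 uses zero decay factors, which a finite state matrix only approaches. The exact threshold on $k$ at fixed dimensions remains open.

# Appendix

## A Details of Sec. 4: Limits of Sparse Dimension Tuning on S6

### A.1 Generic Targets

**Notations.** Write $H=H^\star$ and $n=D-H$. Unless stated otherwise, parameters belong to the first target layer. Let $\mathbb F$ be the countable field generated over $\mathbb Q$ by the finite state entries of $f_0$. Every finite state entry of $f$ that is not retuned lies in $\mathbb F$.

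Fix the first token, and let $\eta_i=h_{1,i}$. As a function of the second token $x$, the first S6 module of the target outputs

$$
s(x)=\sum_i(W_Cx)_i\,h_i(x),\qquad h_i=P_i+B_i\,\Delta\odot x,\qquad P_i=\eta_i\odot e^{a_i\odot\Delta}.\tag{2}
$$

Here $B=W_Bx$, $\tau=W_\uparrow x$, $\ell=W_\downarrow\tau+\beta_\Delta$ and $\Delta=\operatorname{softplus}(\ell)$. The target's second output is $g(s(x))$ for an analytic map $g$.

The *exponents* of a layer are its functions $\ell_d$, $\Delta_d$ and $a_{d,i}\Delta_d$, for finite $a_{d,i}$. The first target layer has $\nu=D(H+2)$ of them, which we call the *target exponents*.

Call the target *generic* if the following hold.

- **(G1)** The entries of $W_B,W_C,W_\downarrow,W_\uparrow,a$ are algebraically independent over $\mathbb F$.
- **(G2)** For some first token, all $\eta_{d,i}$ are nonzero and the Jacobian $g'(0)$ is invertible.

**Lemma 1 (Genericity).** *Almost every target is generic.*

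*Proof.* Condition (G1) excludes countably many hypersurfaces. For (G2), both $\prod\eta_{d,i}$ and $\det g'(0)$ are analytic in the parameters and the first token. By Fubini's theorem, it suffices that neither vanishes identically. This is clear for the product.

For the determinant, take $W=I$ in every layer and choose the later layers in order. Use the preceding bias to make the layer's second input $z$, at $s=0$, nonzero. Take $W_\downarrow=0$ and $W_B=W_C$ with $W_Cz\ne0$. As the layer's state entries tend to $-\infty$, its Jacobian tends to that of $z\mapsto\|W_Cz\|^2\Delta\odot z$. The limit has determinant $3\|W_Cz\|^{2D}\prod_d\Delta_d\neq0$. ∎

Fix a generic target and a first token as in (G2). Let $E=\ker W_C$, and write $\xi$ for a point of $E$. By (G1), any $H$ columns of $W_C$ are independent. So the first $n$ coordinates $\xi'$ parametrize $E$, and no coordinate vanishes identically on $E$. Since $D\ge2H+R$, the map $(W_B,W_\uparrow)$ sends $E$ onto $\mathbb R^{H+R}$.

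### A.2 Derivations with a Defect

Let $\mathbb M$ be the fraction field of the analytic germs at a point of a real-analytic manifold. A *derivation* is an $\mathbb R$-linear map $\partial:\mathbb M\to\mathbb M$ obeying the product rule. Its *defect* on an analytic germ $\psi$ is

$$\chi(\psi)=e^{-\psi}\partial e^{\psi}-\partial\psi .$$

The defect is $\mathbb Q$-linear in $\psi$, vanishes on constants, and is $\mathbb M$-linear in $\partial$. An *ordinary* derivation is an $\mathbb M$-combination of partial derivatives, and has zero defect.

**Lemma 2 (Ax, 1971).** *Let $\Lambda$ be a finite-dimensional $\mathbb Q$-space of analytic germs modulo constants. Every linear map $\chi:\Lambda\to\mathbb Q$ is the defect of some derivation.*

*Proof.* We recall Ax's argument. Take a basis $\psi_j$ of $\Lambda$, and consider the Kähler differentials $\omega_j=e^{-\psi_j}de^{\psi_j}-d\psi_j\in\Omega_{\mathbb M/\mathbb R}$. Derivations are the linear functionals on this space, so it suffices to show that the $\omega_j$ are $\mathbb M$-independent.

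Otherwise, take a shortest relation $\sum c_j\omega_j=0$ with one coefficient equal to 1. The Lie derivative along any coordinate kills each $\omega_j$. Applying it would give a shorter relation unless all $c_j$ are real constants.

Write $c_j=\sum_\alpha n_{j\alpha}b_\alpha$, where the $b_\alpha$ form a $\mathbb Z$-basis of the group generated by the $c_j$. With $u_\alpha=\exp(\sum_jn_{j\alpha}\psi_j)$, the relation becomes

$$\sum_\alpha b_\alpha\,du_\alpha/u_\alpha=d\Big(\sum_jc_j\psi_j\Big).$$

The germ $u_1$ is nonconstant, hence transcendental over $\mathbb R$. The relation holds in a finitely generated subfield. View that subfield as a function field in one variable, over a base over which $u_1$ is transcendental. Taking residues at a zero of $u_1$ gives $\sum b_\alpha\operatorname{ord}(u_\alpha)=0$ with $\operatorname{ord}(u_1)>0$. This contradicts the independence of the $b_\alpha$. ∎

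**Effect on the Target.** On $E$, define the entrywise quantities

$$
\sigma=\frac{e^\ell}{1+e^\ell},\qquad r=\frac1\Delta,\qquad Q_i=r\odot P_i,\qquad \gamma_i=\sigma\odot(a_i\odot Q_i+B_i\,r\odot\xi).
$$

Let $Q$ be the matrix with columns $Q_i$. We record a defect $\chi$ on the target exponents through the invertible change of variables

$$
\varepsilon_d=\chi(\ell_d),\qquad\varepsilon'_d=-\chi(\Delta_d),\qquad\kappa_{d,i}=\chi(a_{d,i}\Delta_d)-a_{d,i}\chi(\Delta_d).
$$

Using $e^{\Delta}=1+e^\ell$, a derivation with this defect satisfies

$$
\begin{aligned}
\partial\sigma&=\sigma\odot(1-\sigma)\odot(\partial\ell+\varepsilon),\\
\partial\Delta&=\sigma\odot(\partial\ell+\varepsilon)+\varepsilon',\\
\partial P_i&=P_i\odot\big(a_i\odot\sigma\odot(\partial\ell+\varepsilon)+\kappa_i\big).
\end{aligned}\tag{3}
$$

Substituting into (2) gives

$$r\odot\partial h_i=M_i\,\partial\xi+\delta_i(\chi),\tag{4}$$

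where

$$
\begin{aligned}
M_iv&=B_iv+(W_Bv)_i\,\xi+\gamma_i\odot W_\downarrow W_\uparrow v\qquad(v\in E),\\
\delta_i(\chi)&=\kappa_i\odot Q_i+\gamma_i\odot\varepsilon+B_i\,r\odot\xi\odot\varepsilon'.
\end{aligned}
$$

These formulas also hold for germs on any analytic submanifold of $E$.

**Lemma 3 (Independence).** *The following hold on $E$.*

1. *The $\Delta_d$ are $\mathbb R$-independent modulo affine functions. The $\nu$ target exponents are $\mathbb F$-independent modulo constants.*
2. *The entries of $\xi',\sigma,r,Q$ are algebraically independent over $\mathbb R$.*

*Proof.* **Statement 1.** By (G1), the linear parts of the $\ell_d$ are $\mathbb F$-independent on $E$. Hence there is a line on which their slopes $w_d$ are nonzero and have distinct absolute values.

On this line, the derivative of $\Delta_d$ extends meromorphically, and its poles nearest the real axis have imaginary part $\pm\pi/|w_d|$. In a nontrivial real combination, the nearest poles of the term with the largest $|w_d|$ cannot cancel. So the combination is not affine. The second claim follows because $1,a_{d,1},\dots,a_{d,H}$ are $\mathbb F$-independent.

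**Statement 2.** By Statement 1, Lemma 2 and linearity, every real $(\varepsilon,\varepsilon',\kappa)$ arises from a derivation. Subtracting an ordinary derivation makes $\partial\xi=0$. By (3), these derivations and the partial derivatives act on $(\xi',\sigma,\Delta,P)$ by a triangular matrix with nonzero diagonal. These functions are therefore algebraically independent. They generate the same field as $(\xi',\sigma,r,Q)$. ∎

### A.3 A Single Layer along Its Fiber

Suppose that $f$, of width $D+k$, matches $f^\star$. By analyticity they agree on all two-token inputs, so we may use the first token fixed above. Let $F_l$ be the map that layer $l$ of $f$ applies to its second input. For $\xi\in E$, put

$$z_l(\xi)=F_l\circ\dots\circ F_1(\xi,0).$$

Let $G_l(\xi)$ be $g'(0)^{-1}$ times the Jacobian, at $z_l(\xi)$, of the remaining layers and the readout. This $D\times(D+k)$ matrix depends on $\xi$ only through $z_l(\xi)$.

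On $E$ we have $s=0$ and $s'=[h_1\cdots h_H]W_C$. Since $W_C$ has a right inverse, the chain rule gives

$$G_l\,z_l'=0,\qquad h_i=G_l\,w_{l,i}\tag{5}$$

for some analytic vector functions $w_{l,i}$. Here $z_l'$ is the derivative along $E$.

**Choice of a Base Point.** Let $\mathbb K$ be the field generated by $\mathbb F$ and the entries in (G1). Choose $\xi_0\in E$ with the following properties.

- **(B1)** The values of $\xi',\sigma,r,Q$ at $\xi_0$ are algebraically independent over $\mathbb K$.
- **(B2)** For every $l$, both $z_l'$ and the linear map $\Gamma_l:(v,w_1,\dots,w_H)\mapsto(M_iv+r\odot G_lw_i)_{i\le H}$ attain their maximal rank at $\xi_0$.

By Lemma 3, these conditions exclude only countably many proper analytic subsets. By (B2), the fiber of $z_l$ through $\xi_0$ is locally a manifold.

Property (B1) permits *specialization*. A rational identity in $(\xi',\sigma,r,Q)$ over $\mathbb K$ that holds at $\xi_0$ holds for all values of these variables at which it is defined.

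At $\xi_0$, define

$$
T_l=\ker z_l',\qquad U_l=\operatorname{im}(\operatorname{diag}(r)G_l),\qquad V=\operatorname{span}_i(r\odot h_i)=\operatorname{span}_i(Q_i+B_i\xi).
$$

Then $0=T_0\subset T_1\subset\dots\subset T_L\subset E$. By (B1), all $B_i$ and $\xi_d$ are nonzero, $\tau\neq0$, and $W_CQ$ is invertible. Hence $\mathbb R^D=V\oplus E$.

Let $\pi$ be the projection onto $E$ along $V$, and put $N_i=\pi M_i$. At $\sigma=0$ we have $\det N_1=2B_1^n$, so (B1) shows that $N_1$ is invertible at $\xi_0$.

Finally, suppose $T_l\ne0$, and let $\mathcal L_l$ be the germ at $\xi_0$ of the fiber of $z_l$. We work with functions on $\mathcal L_l$ modulo constants.

- Let $\Lambda_l$ be the $\mathbb Q$-span of the exponents of layer $l$ of $f$, evaluated at $z_{l-1}$.
- Let $Z_l\subset\mathbb Q^\nu$ consist of the coefficient vectors whose combination of target exponents lies in $\Lambda_l$.
- Let $X_l=Z_l^\perp\subset\mathbb Q^\nu$, viewed as a space of defects.

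**Lemma 4 (Constraints from One Layer).**

1. *For every $l$, $V+\sum_iM_iT_l\subset U_l$. The subspace $V+M_1T_l$ has dimension $H+\dim T_l$ and codimension at most $k$ in $U_l$.*
2. *Let $T_l\neq0$. For all $\chi$ in a subspace of codimension at most $k$ in $X_l\otimes\mathbb R$, there is $v\in E$ such that*
$$\delta_i(\chi)-M_iv\in U_{l-1}\quad\text{for all }i.\tag{6}$$

*Proof.* **Statement 1.** By (5), $V\subset U_l$. The derivative of $G_l$ along $v\in T_l$ vanishes, so differentiating $h_i=G_lw_{l,i}$ gives $M_iv\in U_l$. Invertibility of $N_1$ gives the stated dimension. Since $G_lz_l'=0$,

$$\dim U_l\le D+k-(n-\dim T_l)=H+\dim T_l+k.$$

**Statement 2.** Work in the field $\mathbb M$ of $\mathcal L_l$. Put $z=z_{l-1}$, $J=F_l'(z)$ and $j=\dim T_l-\dim T_{l-1}$. On $\mathcal L_l$, both $F_l(z)$ and $G_l$ are constant, and $G_{l-1}=G_lJ$.

At $\xi_0$, the image of $J$ contains $\operatorname{im}z_l'$, which $G_l$ kills. Statement 1 therefore gives

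$$\operatorname{rank}J\ge(n-\dim T_l)+\dim U_{l-1}\ge D-j.$$

Thus $\dim_{\mathbb M}\ker J\le j+k$. The ordinary derivatives of $z$ along $\mathcal L_l$ lie in $\ker J$ and span a space of dimension at least $j$. So they have codimension at most $k$ in $\ker J$.

Each $\chi\in X_l$ extends to a functional on the sum of $\Lambda_l$ and the span of the target exponents, vanishing on $\Lambda_l$. This is well defined because $\chi$ annihilates $Z_l$. Apply Lemma 2 to a basis of $X_l$ and extend linearly. We obtain derivations $\partial^\chi$, for $\chi\in X_l\otimes\mathbb M$, with defect $\chi$ on the target exponents and zero defect on $\Lambda_l$.

The map $F_l$ is a polynomial in $z$, its step sizes and its decay factors. Since the defect on $\Lambda_l$ is zero, the usual chain rule applies:

$$J\,\partial^\chi z=\partial^\chi F_l(z)=0.$$

For $\chi$ in a subspace of codimension at most $k$, we can therefore subtract an ordinary derivation to obtain $\partial$ with the same defects and $\partial z=0$.

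The entries of $J$ are polynomials in $z$ and the layer's sigmoids, step sizes and decay factors. All of these are killed by $\partial$, so $\partial G_{l-1}=G_l\,\partial J=0$. By (5), $\partial h_i=G_{l-1}\partial w_{l-1,i}$. By (4), the vector $(\delta_i(\chi))_i$ lies in the image of $\Gamma_{l-1}$ over $\mathbb M$.

Hence appending the columns $(\delta_i(\chi))_i$, for a basis of $X_l$, raises the rank of $\Gamma_{l-1}$ over $\mathbb M$ by at most $k$. Evaluation at $\xi_0$ cannot increase the rank of the enlarged matrix. By (B2), it preserves the rank of $\Gamma_{l-1}$. The same bound thus holds at $\xi_0$, which is the claim. ∎

### A.4 Proof of Theorem 1

We need two facts of linear algebra at $\xi_0$. Define

$$
\begin{aligned}
E_1&=\{v\in E:\ W_\uparrow v=0,\ W_Bv\in\mathbb RB\},\\
E_2&=\{v\in E:\ (W_Bv,W_\uparrow v)\in\mathbb R(2B,\tau)\}.
\end{aligned}
$$

These spaces have equal dimension. If $v\in E_1$ and $W_Bv=\theta B$, then $N_iv=B_i(v+\theta\xi)$. Hence $N_iE_1=E_2$, and each $N_1^{-1}N_i$ induces an operator $S_i$ on $E/E_1$.

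**Lemma 5 (No Intermediate Subspace).** *If a subspace $T\subset E$ satisfies $N_iT\subset N_1T$ for all $i$, then $T\subset E_1$ or $T+E_1=E$.*

*Proof.* It suffices to show that the $S_i$ generate all linear operators on $E/E_1$. On this quotient, use the coordinates $W_\uparrow v$ and $(W_Bv)_i-B_i(W_Bv)_1/B_1$ for $i\ge2$. Call the corresponding basis $p_1,\dots,p_R,q_2,\dots,q_H$.

The matrices $S_i$ are rational functions of $(W_B,W_C,W_\uparrow,W_\downarrow,\xi',Q,\gamma)$. At $\xi_0$ these arguments are algebraically independent over $\mathbb Q$. This follows from (G1) and (B1), because $\gamma_{d,i}$ is an invertible affine function of $a_{d,i}$. Generating all operators is a Zariski-open condition, so one example suffices.

Let $\Omega$ be the positive definite tridiagonal $R\times R$ matrix with diagonal entries 2 and adjacent entries 1. Make the following choices.

- $W_\uparrow$ reads the first $R$ coordinates, $W_B$ the next $H$, and $W_C$ the last $H$.
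- The first $R$ rows of $W_\downarrow$ form $\Omega$, the next $H$ equal $e_1^\top$, and the rest are zero.
- $\xi=2e_1+e_{R+1}$, and $Q$ is chosen so that $V$ is spanned by the last $H$ coordinate vectors.
- $\gamma_1=0$, and $\gamma_i=e_{R+i}+\mathbf 1_{i=3}(e_1+\dots+e_R)$ for $i\ge2$.

Then $N_1v=v+v_{R+1}\xi$, and

$$S_i=p_1q_i^\top+q_ip_1^\top+\mathbf 1_{i=3}\,\Omega\qquad(i\ge2),$$

with $\Omega$ acting on the span of the $p_j$. The generated algebra $\mathcal A$ is closed under transposition and contains $S_2^2S_3S_2^2=2p_1p_1^\top$. So it is enough to show that $\mathcal Ap_1$ is the whole space.

Otherwise, its orthogonal complement is invariant and contains an eigenvector $y$ of $S_3$, with eigenvalue $\lambda$. Since $p_1$ and all $q_i$ with $i\neq3$ lie in $\mathcal Ap_1$, we can write $y=y_0q_3+\sum_{j\ge2}y_jp_j$. The rows $q_3$ and $p_1$ of the eigenvalue equation give $\lambda y_0=0$ and $y_0+y_2=0$, where $y_2=0$ if $R=1$.

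If $y_0=0$, the tridiagonal recursion gives $y=0$. If $\lambda=0$, then $y^\top S_3y=0$. Positive definiteness of $\Omega$ gives $y_j=0$ for $j\ge2$, and again $y=0$. Both cases are contradictions. ∎

**Lemma 6 (Rigidity).** *Let $\chi\in\mathbb Q^\nu$. If some $v\in E$ satisfies $\pi\delta_i(\chi)-N_iv\in E_2$ for all $i$, then $\chi=0$.*

*Proof.* The case $i=1$ determines $v$ modulo $E_1$. Hence

$$\pi\delta_i-N_iN_1^{-1}\pi\delta_1\in E_2\quad\text{for all }i.\tag{7}$$

The entries of $\varepsilon,\varepsilon',\kappa$ lie in $\mathbb K$. So we may specialize $\sigma,r,Q$ in (7), keeping $\xi=\xi_0$.

Let $\Xi:\mathbb R^D\to\mathbb R^H/\mathbb RB$ be the map $W_B\pi$ modulo $B$. Put $E'=\{v\in E:W_Bv\in\mathbb RB\}$, which contains $\xi$ and $E_2$. Then $\ker\Xi=\operatorname{span}_i(Q_i)+E'$.

Let $\phi$ be the quotient map onto $\mathbb R^D/E'$, a space of dimension $2H-1>H$. Any two of the vectors $\phi e_d$ are independent, because any two columns of $W_C$ are. In particular, $\Xi e_d\ne0$ for generic $Q$.

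At $\sigma=0$, put $v=N_1^{-1}\pi\delta_1$ and $b=W_Bv$. Dividing (7) by $B_i$ gives

$$\frac{\pi(\kappa_i\odot Q_i)}{B_i}+\pi(r\odot\xi\odot\varepsilon')-v-\frac{b_i}{B_i}\,\xi\in E_2.\tag{8}$$

*(Step 1: Each $\kappa_i$ is a constant vector.)* Subtract (8) for two indices $i\neq i'$ and apply $\Xi$. This yields the polynomial identity in $Q$

$$\phi\Big(\frac{\kappa_i\odot Q_i}{B_i}-\frac{\kappa_{i'}\odot Q_{i'}}{B_{i'}}\Big)\wedge\phi Q_1\wedge\dots\wedge\phi Q_H=0.$$

Its part of degree two in $Q_i$ vanishes separately. The other columns of $Q$ are arbitrary and $2H-1\ge H+1$, so $\phi(\kappa_i\odot Q_i)\wedge\phi Q_i=0$. Taking $Q_i=e_d+e_{d'}$ gives $\kappa_{d,i}=\kappa_{d',i}$. Call this common value $\mu_i$.

*(Step 2: The $\mu_i$ coincide and $\varepsilon'=0$.)* Since $\pi Q_i=-B_i\xi$, condition (8) becomes

$$\pi(r\odot\xi\odot\varepsilon')-v-(\mu_i+b_i/B_i)\,\xi\in E_2.$$

As $\xi\notin E_2$, the number $\mu_i+b_i/B_i$ does not depend on $i$. Applying $\Xi$ gives

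$$\Xi(r\odot\xi\odot\varepsilon')+(\mu_iB_i)_i\equiv0\pmod{\mathbb RB}.$$

Taking $r=0$ shows that all $\mu_i$ equal one number $\mu$. Taking $r=e_d$ then gives $\varepsilon'_d=0$.

*(Step 3: $\mu=0$ and $\varepsilon=0$.)* We now have $\delta_i=\mu Q_i+\gamma_i\odot\varepsilon$. Also, $N_i\xi=2B_i\xi+\pi(\gamma_i\odot W_\downarrow\tau)$. Therefore

$$\pi\delta_i=-\tfrac\mu2N_i\xi+\pi(\gamma_i\odot\zeta),\qquad\zeta=\varepsilon+\tfrac\mu2W_\downarrow\tau.$$

The first term cancels in (7). Set $r=0$ and $\sigma=\alpha e_d$, divide (7) by $\alpha$, and let $\alpha\to0$. At $\sigma=0$ we have $\Xi N_i=B_i\Xi$ on $E$. Applying $\Xi$ thus gives

$$\zeta_d\Big(a_{d,i}Q_{d,i}-\frac{B_i}{B_1}a_{d,1}Q_{d,1}\Big)\,\Xi e_d=0.$$

Taking $i=2$ and generic $Q$ shows that $\zeta_d=0$. But $\varepsilon_d,\mu\in\mathbb K$, whereas $(W_\downarrow\tau)_d$ is transcendental over $\mathbb K$ by (B1). Hence $\mu=0$ and $\varepsilon=0$, so $\chi=0$. ∎

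*Proof of Theorem 1.* Here $k=0$, so $z_L$ is constant. Let $l$ be the first index with $T_l=E$. Then $\mathcal L_l$ is the germ of $E$ itself, and $T=T_{l-1}$ is a proper subspace of $E$. Lemma 4 gives $U_{l-1}=V+M_1T$ and $N_iT\subset N_1T$, so Lemma 5 applies.

**Excluding $T+E_1=E$.** Suppose this equality holds. On the fiber of $z_{l-1}$ through $\xi_0$, the matrix $G_{l-1}$ is constant and has rank $H+\dim T<D$. By (5), some constant vector $\lambda\neq0$ is orthogonal to all $h_i$ on this fiber. By (2),

$$\lambda^\top P_2=(B_2/B_1)\,\lambda^\top P_1$$

there. The map $(\tau,B_2/B_1,\dots,B_H/B_1)$ is a submersion on $E$ at $\xi_0$, with kernel $E_1$. Since $T+E_1=E$, it remains a submersion on the fiber.

The $P_i$ depend only on $\tau$. Varying $B_2/B_1$ therefore shows that $\lambda^\top P_1=0$ on an open set of $\tau$. This contradicts Lemma 3.

**All Target Exponents Lie in $\Lambda_l$.** We conclude that $T\subset E_1$, and so $\pi U_{l-1}\subset E_2$. Every $\chi\in X_l$ satisfies (6), and is zero by Lemma 6. Thus $Z_l=\mathbb Q^\nu$.

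**Counting Entries.** Suppose layer $l$ has $\rho$ retuned entries. The $\mathbb F$-span of $\Lambda_l$ is generated by the layer's $D$ step-size preactivations, its $D$ step sizes, and $\rho$ further exponents. Lemma 3 gives $D(H+2)\le2D+\rho$, that is, $\rho\ge DH$.

**Counting Channels.** Suppose the layer has step-size rank at most $R$. The real span of $\Lambda_l$ is then generated by its $D$ step sizes and at most $R$ functions spanning its preactivations. It contains the real span of the target exponents, which has dimension $D+R$. So the two spans coincide, and these generators form a basis.

Fix a channel of layer $l$, with $\rho_0$ retuned entries. Let $\vartheta$ be the coordinate functional of its step size in this basis. The $\mathbb F$-span of $\vartheta(\Lambda_l)$ has dimension at most $1+\rho_0$.

If $\vartheta(\Delta_d)\neq0$ for some target channel $d$, this span contains the $H+1$ independent numbers $\vartheta(\Delta_d)$ and $a_{d,i}\vartheta(\Delta_d)$.

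Otherwise $t=\vartheta(\tau)$ is nonzero, and the span contains the entries of $W_\downarrow t$. These have $\mathbb F$-dimension at least $D-R+1\ge H+1$. If they did not, some $Y\in\mathbb F^{R\times D}$ of rank $R$ would satisfy $YW_\downarrow t=0$, whereas $\det(YW_\downarrow)\ne0$ by (G1).

In both cases $\rho_0\ge H$. ∎

### A.5 Proof of Theorem 2

The first $D$ coordinates of $z_L$ are constant, so $T_L$ has codimension at most $k<R$ in $E$. Hence there is a first index $l\ge1$ with $W_\uparrow T_l\ne0$. Put $T=T_{l-1}$ and $U=U_{l-1}$.

Let $I=\{1,\dots,n\}\times\{2,\dots,H\}$ index the corresponding exponents $a_{d,i}\Delta_d$. Put $X=X_l\cap\mathbb Q^I$. For $\chi\in X$, we have $\kappa=\chi$, $\delta_1=0$ and $\delta_i=\kappa_i\odot Q_i$.

Let $\Theta:\mathbb R^D\to\mathbb R^R/\mathbb R\tau$ be the map $W_\uparrow\pi$ modulo $\tau$. We bound $\dim X$ by estimating, on $X\otimes\mathbb R$, the rank of

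$$O:\kappa\mapsto\big(\Theta(\kappa_i\odot Q_i)\big)_{i\ge2}.$$

**Upper Bound on the Rank.** Since $W_\uparrow T=0$, the map $\Theta$ kills $V+M_1T$. Lemma 4 then gives $\dim\Theta U\le k$.

On a subspace of codimension at most $k$, condition (6) holds, and we may choose $v$ linearly in $\chi$. As $\delta_1=0$, we have $M_1v\in U$. Because $N_1$ is invertible, $T$ has codimension at most $k$ in $\{v:M_1v\in U\}$. So on a subspace of codimension at most $2k$ we have $v\in T$, and hence $\delta_i\in U$ for all $i$. It follows that

$$\operatorname{rank}O\le2k+(H-1)k=(H+1)k.$$

**Lower Bound on the Rank.** The space $X$ is rational. By specialization, the last bound holds for every $Q$ with $W_CQ$ invertible.

Choose $I_0\subset I$ such that $X$ projects isomorphically onto $\mathbb Q^{I_0}$. Let the first $n$ rows of $Q$ be the indicator matrix of $I_0$, and let the last $H$ rows be $\alpha$ times the identity. As $\alpha\to\infty$, the projection $\pi$ tends to the projection $\pi_0$ onto $E$ along the last $H$ coordinates. The rank bound persists in the limit.

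By (G1), any $R$ of the vectors $W_\uparrow\pi_0e_d$ with $d\le n$ are independent. We have $\tau=\sum_{d\le n}\xi_dW_\uparrow\pi_0e_d$, so by (B1) any $R-1$ of them are independent modulo $\tau$. Let $n_i\le n$ be the number of elements of $I_0$ with second index $i$. The limiting map has rank

$$\sum_i\min(n_i,R-1)\ge\frac{R-1}{n}\dim X.$$

Thus $\dim X\le n(H+1)k/(R-1)$. Since $X$ is the annihilator of the projection of $Z_l$ to $\mathbb Q^I$,

$$\dim Z_l\ge n(H-1)-\frac{n(H+1)k}{R-1}.\tag{9}$$

**Relations on the Fiber.** Let $Y\subset\mathbb F^\nu$ consist of the combinations of target exponents that are constant on $\mathcal L_l$. Those that do not involve any $\ell_d$ form a subspace $Y_0$ of codimension at most $D$. An element of $Y_0$ is determined by a vector $w$, with $w_d\in\mathbb F+\sum_i\mathbb Fa_{d,i}$, such that $w^\top\Delta$ is constant on $\mathcal L_l$.

Pick $v\in T_l$ with $t=W_\uparrow v\neq0$. Differentiating along $v$ gives $w^\top\operatorname{diag}(\sigma)W_\downarrow t=0$.

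Suppose $R$ of these vectors $w$ were independent over $\mathbb R$, and let them form the rows of a matrix $C$ over $\mathbb K$. Then $\det(C\operatorname{diag}(\sigma)W_\downarrow)=0$ at $\xi_0$. By Cauchy–Binet and (G1), this determinant is a nonzero polynomial in $\sigma$ over $\mathbb K$, contradicting (B1).

So the vectors $w$ span a real space of dimension at most $R-1$, and some $R-1$ coordinates determine them. Therefore

$$\dim_{\mathbb F}Y\le D+(R-1)(H+1).\tag{10}$$

**Counting Entries.** Suppose layer $l$ has $\rho$ retuned entries. The space $Z_l\otimes\mathbb F$ maps into the $\mathbb F$-span of $\Lambda_l$, with kernel contained in $Y$. That span has dimension at most $2(D+k)+\rho$. Combining (9) and (10),

$$\rho\ge n(H-1)-\frac{n(H+1)k}{R-1}-3D-2k-(R-1)(H+1).$$

Since $k\le R-1$ and $H\ge3$, we have

$$
\begin{aligned}
n(H-1)&\ge DH-D-H^2,\\
\frac{n(H+1)k}{R-1}&\le\frac{DHk}{R-1}+D,\\
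2k+(R-1)(H+1)&\le2RH.
\end{aligned}
$$

Hence $\rho\ge DH-DHk/(R-1)-5D-H^2-2RH$, as claimed. ∎

## B Details of Sec. 5: Sparse Dimension Tuning with Spare Channels

A *column matrix* is a matrix that differs from the identity in at most one column. The next lemma is a standard in-place factorization; compare Burckel et al. (2014).

**Lemma 7 (In-Place Linear Maps).** *Every real $D\times D$ matrix is a product of at most $2D$ column matrices.*

*Proof.* Suppose the first $d-1$ columns of $A$ are $e_1,\dots,e_{d-1}$. We extend this property to $d$ columns by removing at most two factors.

If row $d$ is nonzero, we may assume that $A_{dd}\neq0$, after adding a later column to column $d$ if needed. This operation is right multiplication by an invertible column matrix. Now let $C$ be the identity with column $d$ replaced by $Ae_d$.

If $A_{dd}\neq0$, then $C$ is invertible and $C^{-1}A$ has the required form. If row $d$ is zero, then $A=CA'$, where $A'$ is $A$ with column $d$ replaced by $e_d$. ∎

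*Proof of Theorem 3.* Call the first $D$ coordinates the data. Reserve $H^\star$ spare coordinates for $W_Bx_t$, another $H^\star$ for $W_Cx_t$, and $R$ for $W_\uparrow x_t$. Call these the signal registers. One more spare coordinate holds the constant 1. The first layer is fully pruned, passes its input through, and writes this constant using its bias.

**Linear Layers.** Let $S$ be a set of at most $c$ data channels. Prune everything except the first state of each channel in $S$. Give these states zero decay factor and constant step size 1. Let the first rows of $W_B$ and $W_C$ read the constant coordinate, and set their other entries and $W_\uparrow$ to zero. By (1), the layer computes

$$z_t\mapsto\sum_{d\in S}(We_d)\,z_{t,d}+u\odot z_t+\beta.$$

Tuning $u$, $\beta$ and the columns $S$ of $W$ thus realizes any tokenwise affine map whose matrix is diagonal outside the columns $S$.

**Simulating One Target Layer.** Suppose the data hold the target layer's input $x_t$ and the signal registers are zero. Split the data channels into $\lceil D/c\rceil$ batches, and proceed in three stages.

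1. **(Store the Signals)** For each batch, one linear layer adds that batch's contribution to the target's $W_Bx_t$, $W_Cx_t$ and $W_\uparrow x_t$ into the signal registers.

2. **(Run the Recurrences)** For each batch $S$, one layer keeps $H^\star$ states in each channel of $S$ and prunes the rest. Its $W_B,W_C,W_\uparrow$ read the signal registers. For $d\in S$, it copies the target's state entries and row $d$ of $W_\downarrow$ and $\beta_\Delta$. Coordinate $d$ still holds $x_{t,d}$ at every time $t$, so the channel reproduces the target's recurrence. Set $We_d=e_d$ and $u_d=0$ on $S$, set $u=1$ elsewhere, and set $\beta=0$. This overwrites the batch with its S6 outputs.

3. **(Mix the Channels)** Factor the target's $W$ by Lemma 7. A product of $c$ column matrices differs from the identity in at most $c$ columns. So at most $2\lceil D/c\rceil$ linear layers apply $W$ to the data. The last of them also adds the target's bias, and clears the signal registers by setting their residual coefficients to zero.

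These stages use at most $4\lceil D/c\rceil$ layers and restore the starting condition for the next target layer. Repeat them $L^\star$ times, and make any remaining layers fully pruned identities. Every layer satisfies the three conditions of the theorem, and the output equals that of $f^\star$ on every sequence. ∎
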